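# Minimax Rates for Globally Optimal Model-Free Learning of Two-Stage IRS Beamformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intelligent reflecting surface (IRS) is often held fixed over many fading blocks while the precoder adapts to each block. Model-free methods for this two-stage problem use a few effective channels per block, but their guarantees concern stationary points and continuously tunable elements. We determine the cost of approaching the *global* optimum. Consider $S$ elements with finitely many states and unknown responses, whose contributions to the channel add up and have size of order $B/S$. The fading law is otherwise arbitrary, and the utility is $L$-Lipschitz. A learner sees $N$ blocks and makes $q$ exact probes in each. Fix the number of states and the channel dimension, and let $S$ be large, $3\le q\le S^{1/3}$ and $1\le\ln N\le S^{1/3}$. We prove that the minimax loss is of order

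$$LB\,\min\Big\{1,\ \sqrt{\frac{S}{Nq}}+\frac{1}{\sqrt{(q+\ln N)\ln N}}\Big\}.$$

Thus three probes per block and $O(S)$ blocks give any fixed global accuracy, but further progress is eventually logarithmic. The algorithm's running time is linear in $S$ and exponential in the squared inverse accuracy. For the two-user sumrate at fixed signal-to-noise ratio, the lower bound holds up to a factor $\sqrt{\ln N}$. Under fourth-moment bounds, we also show that Gaussian estimation noise raises the cost of a fixed small accuracy to $S^2$ blocks, up to logarithms, and that with exact probes weak multiple reflections preserve the linear cost.

## I. Introduction

A passive IRS improves a wireless network by changing how a large number of elements reflect the incident signal. The elements have no receivers, and estimating all their channels takes a number of pilots proportional to their number. This favors a two-stage design. The surface is chosen for the fading law, and the access point chooses its precoder for each realization of the effective channel.

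Hashmi, Pougkakiotis and Kalogerias [1] showed that such a design can be trained without a channel model. Their algorithm, ZoSGA, observes three effective channels per block and finds an approximately stationary point. They report near-optimal behavior in simulations, including for varactor-controlled elements, and leave discrete element states open.

Stationarity does not bound the loss in rate. Take one antenna, unit power and noise, and two users with channels $h_1=1$ and $h_2=(b/S)\sum_i e^{\mathrm i\phi_i}$, where $b>1$. Every configuration with $|h_2|<1$ is stationary and has sumrate $\ln2$, while the optimum is $\ln(1+b^2)$. We therefore ask whether a few effective channels per block suffice for global optimality, and how many blocks are needed.

***Prior Art on Learning IRS Configurations:*** Model-based two-timescale methods optimize successive surrogates of the objective [2]. The successors of ZoSGA allow inexact precoding and converge near stationary points [3], [4]. Blind beamforming handles discrete phases and has guarantees on received power, for static channels [5] and for fading models [6]. A recent gradient-bandit version has stationarity guarantees [7]. We know of no earlier minimax rate for the global two-stage problem.

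The closest statistical work concerns partially observed examples. Hazan and Koren [8] solve convex regression from a few coordinates per example, and Duchi et al. [9] obtain rates of the form $\sqrt{S/(Nq)}$ in convex zeroth-order optimization. Vinayak et al. [10] learn a population of $N$ coin biases from $q$ tosses per coin, with error of order $\max\{1/q,1/\sqrt{q\ln N}\}$ over a wide range of $q$. Our second term is a relative of theirs. An IRS probe, however, combines many elements at once. This removes the floor $1/q$, and it requires a lower bound against adaptive linear measurements of unlimited precision.

***Contributions:*** We prove the following. The first two items assume finitely many states, exact probes and the additive channels of Assumption 1.

- An algorithm reaches global loss $O(LB/\nu)$, for $q\ge3$ and any integer $\nu\le\sqrt S$, from $O(\nu^2S/q)$ blocks plus a number that does not depend on $S$ (Theorem 5). It needs no smoothness or weak concavity.
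- A lower bound (Theorem 7) gives the minimax rate in the range stated in the abstract (Corollary 8). A slightly weaker bound holds for the two-user sumrate.
- With Gaussian noise of known variance and bounded fourth moments, $O(S^2\ln^3S)$ blocks give any fixed accuracy, and order $S^2$ probes are necessary (Theorem 9).
- With exact probes, $O(S)$ blocks give any fixed accuracy also for unbounded fading and weak multiple reflections, under a fourth-moment condition (Theorem 10).

The algorithm solves the problem on a small random sample of elements. It then trains the whole surface to reproduce the channel of that sample, which is a convex task. Exhaustive search on a sample comes from approximation schemes for dense combinatorial problems [11], [12]. Our estimators build on unbiased estimation of analytic functions [13], and the convex stage follows [8] with the small-loss analysis of [14]. The lower bound hides a periodic perturbation along one direction, in the spirit of [15], [16].

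*Notation:* We write $\operatorname{avg}$ for a uniform average, $\partial_v$ for the derivative along $v$, and $\|\cdot\|_{\mathcal H}$ for the norm of $\mathcal H=L^2(\Omega;\mathbb R^D)$. Constants $C$ depend only on the number of states $J$ and the channel dimension $D$. Constants $c>0$ are absolute. Both may change between occurrences. Rates are in nats.

## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

Each element has a state in $\Sigma=\{0,\dots,J-1\}$, with $J\ge2$. A configuration $\theta\in\Sigma^S$ and a state of nature $\omega\in\Omega$ determine the effective channel $H(\theta,\omega)\in\mathbb R^D$, written in real coordinates. As in [1], the problem is

$$f^*=\max_{\theta\in\Sigma^S}f(\theta),\qquad f(\theta)=\mathbb E\,V(H(\theta,\omega)),\qquad V(h)=\max_{W\in\mathcal W}F(W,h),\tag{2SP}$$

where $W$ is the precoder and $F$ is the utility.

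A *learner* acts during $N$ blocks with hidden i.i.d. states $\omega_1,\dots,\omega_N$. In block $t$ it may *probe* $q$ adaptively chosen configurations, observing $H(\theta,\omega_t)$ for each. It then outputs a configuration $\hat\theta$. Its *loss* is $f^*-\mathbb Ef(\hat\theta)$. Probes are exact, as in [1], except in Section V-A.

### B. Assumptions

**Assumption 1.** The numbers $L$ and $B$ are known, and the following hold.

**(A1)** The function $V$ is known and $L$-Lipschitz on $\mathbb R^D$.

**(A2)** For unknown functions with $X_i(0,\omega)=0$ and $\mathbb E\|H_0\|<\infty$,

$$H(\theta,\omega)=H_0(\omega)+\frac1S\sum_{i=1}^SX_i(\theta_i,\omega).$$

**(A3)** The numbers $b_i(\omega)=\max_{a\in\Sigma}\|X_i(a,\omega)\|$ satisfy $\operatorname{avg}_i e^{b_i(\omega)/B}\le3$ almost surely.

**Remark 1.** Condition (A2) holds for any number of surfaces when each path is reflected at most once. It places no restriction on how a state determines amplitude and phase. Condition (A3) holds, for example, if every $b_i\le B$. The number $B$ measures the amplitude that the elements would produce if they all combined coherently. The variables $H_0,X_1,\dots,X_S$ may be arbitrarily dependent.

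A continuous control $a\in[0,1]$, such as a varactor capacitance, can be restricted to a grid. If $\mathbb E\|X_i(a)-X_i(a')\|\le B|a-a'|$, a grid of spacing $\varepsilon/(LB)$ loses at most $\varepsilon$.

### C. Technical Results

Fix an integer $\nu\ge1$ with $k:=\nu^2\le S$. Add inert elements so that $k$ divides $S$, which at most doubles $S$ and $B$. Then rescale so that $L=B=1$. These conventions apply through Section III. By (A3),

$$\operatorname{avg}_i b_i^j\le2\,j!\qquad(j\ge1).\tag{1}$$

Split the elements into $k$ equal groups. A *transversal* picks one uniformly random element from each group, independently. Draw one transversal $\mathcal C=(i_1,\dots,i_k)$ and call it the *core*. For nonnegative numbers $y_i$ and a uniformly random set $I$ of $j$ groups, Maclaurin's inequality for the group averages gives

$$\mathbb E\prod_{g\in I}y_{i_g}\le(\operatorname{avg}_iy_i)^j.\tag{2}$$

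Let $\mathcal X\subset\mathbb R^{S\times J}$ be the product of $S$ probability simplices on $\Sigma$. Its vertices are the configurations. For $x\in\mathbb R^{S\times J}$ and $s\in\Sigma^k$, define elements of $\mathcal H$ by

$$\mu(x)=\frac1S\sum_{i,a}x_i(a)X_i(a),\qquad \mu_{\mathcal C}(s)=\frac1k\sum_{g=1}^kX_{i_g}(s_g).$$

The first lemma says that the rescaled core and the whole surface can produce nearly the same random channels.

**Lemma 1.** *For each fixed $\theta$,*

$$\mathbb E\|\mu_{\mathcal C}(\theta|_{\mathcal C})-\mu(\theta)\|_{\mathcal H}\le\frac2\nu,\qquad \mathbb E\max_s\operatorname{dist}_{\mathcal H}\big(\mu_{\mathcal C}(s),\mu(\mathcal X)\big)\le\frac{6\sqrt J}{\nu}.$$

*Proof.* The first difference is an average of $k$ independent centered vectors. By (1), its second moment is at most $4/k$.

For the second bound, put $h_i(\xi)=\max_a\langle\xi,X_i(a)\rangle_{\mathcal H}$. The convex set $\mu(\mathcal X)$ has support function $\operatorname{avg}_ih_i$. Hence every distance in question is at most

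$$\sup_{\|\xi\|_{\mathcal H}\le1}\Big(\frac1k\sum_gh_{i_g}(\xi)-\operatorname{avg}_ih_i(\xi)\Big).$$

The vector contraction inequality [17] states that, for a 1-Lipschitz $\varphi:\mathbb R^J\to\mathbb R$, maps $v_g$ into $\mathbb R^J$ and independent random signs,

$$\mathbb E\sup_\xi\sum_g\epsilon_g\varphi(v_g(\xi))\le\sqrt2\,\mathbb E\sup_\xi\sum_{g,a}\epsilon_{ga}v_{ga}(\xi).$$

Symmetrize and apply this with $\varphi=\max$. The expected supremum is at most

$$\frac{2\sqrt2}{k}\,\mathbb E\Big\|\sum_{g,a}\epsilon_{ga}X_{i_g}(a)\Big\|_{\mathcal H}\le\frac{2\sqrt2}{k}\sqrt{4kJ}\le\frac{6\sqrt J}{\nu}.\qquad∎$$

Next we smooth the utility. Fix a real Schwartz function $\kappa$ of integral one whose Fourier transform is supported in the unit ball. Let $U=V*\nu^D\kappa(\nu\,\cdot)$. Then $|U-V|\le C/\nu$ and $|\partial_vU|\le C\|v\|$. Bernstein's inequality states that $\|\partial_v\varphi\|_\infty\le\nu\|v\|\|\varphi\|_\infty$ for bounded $\varphi$ with spectrum in the ball of radius $\nu$. Thus

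$$|\partial_{v_1}\cdots\partial_{v_j}U|\le C\nu^{j-1}\|v_1\|\cdots\|v_j\|\qquad(j\ge1).\tag{3}$$

Given $s$ and $\omega$, let $\partial_g$ be the derivative along $X_{i_g}(s_g,\omega)/k$. Put $a_g=b_{i_g}/\nu$ and

$$Q(s,\omega)=\Big[\prod_{g=1}^k(1+\partial_g)\Big]U(H_0).$$

**Lemma 2.** *With the expectation taken over $\mathcal C$ and $\omega$,*

$$\mathbb E\max_s\big|Q(s,\omega)-V(H_0+\mu_{\mathcal C}(s))\big|\le C/\nu.$$

*Proof.* Let $T_g^t$ be translation by $tX_{i_g}(s_g)/k$. Taylor's formula gives

$$1+\partial_g=T_g^1-\int_0^1(1-t)\,T_g^t\partial_g^2\,dt.\tag{4}$$

Expand the product defining $Q$. The term containing only translations equals $U(H_0+\mu_{\mathcal C}(s))$. Bounding the other terms by (3) yields

$$|Q(s,\omega)-U(H_0+\mu_{\mathcal C}(s))|\le\frac C\nu\prod_g(1+a_g^2/2).\tag{5}$$

The right side does not depend on $s$. By (1) and (2), the product has mean at most $(1+2/k)^k\le e^2$. ∎

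### D. Evaluating Every Core Configuration from One Block

Define $f_{\mathcal C}(s)=\mathbb E_\omega\{V(H_0+\mu_{\mathcal C}(s))-U(H_0)\}$ and $m_*=\min\{\nu,\nu^2/q\}$.

**Lemma 3.** *Let $q\ge3$. A randomized rule using at most $q$ probes of one block produces numbers $Y(s)$, for all $s\in\Sigma^k$, such that*

$$\mathbb E_{\mathcal C}\max_s\big|\mathbb E[Y(s)\mid\mathcal C]-f_{\mathcal C}(s)\big|\le\frac C\nu,\qquad \mathbb E_{\mathcal C}\max_s\mathbb E[Y(s)^2\mid\mathcal C]\le Ce^{Cm_*}.$$

*Proof.* By Lemma 2, it suffices to estimate $Q(s,\omega)-U(H_0)$. Every pointwise bound below is independent of $s$.

*Case 1: $q\le25J\nu$.* Let $m=\min\{k,11\nu\}$. Draw $j$ uniformly from $\{1,\dots,m\}$, and draw a uniform set $I$ of $j$ groups. For $g\in I$, draw a uniform state $s'_g$ and a uniform sign $z_g$. Let $\theta^\pm$ assign $s'_g$ to element $i_g$ when $z_g=\pm1$, and state $0$ to all other elements. Probing $0$, $\theta^+$ and $\theta^-$ reveals $H_0$ and

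$$w=S\big(H(\theta^+)-H(\theta^-)\big)=\sum_{g\in I}z_gX_{i_g}(s'_g).$$

Set

$$Y(s)=m\binom kj\frac{J^j}{k^j}\,\mathbf 1\{s'_I=s_I\}\Big(\prod_{g\in I}z_g\Big)\frac{\partial_w^jU(H_0)}{j!}.$$

Averaging over the signs keeps only the $j!$ terms of $\partial_w^j$ that use each group once. Therefore

$$\mathbb E[Y(s)\mid\omega,\mathcal C]=\sum_{1\le|I|\le m}\Big[\prod_{g\in I}\partial_g\Big]U(H_0).$$

This is $Q-U(H_0)$ with the terms of order above $m$ omitted. By (1)–(3), the omitted terms have expected total size at most $(C/\nu)\sum_{j>11\nu}(2\nu)^j/j!\le C/\nu$.

For the second moment, (3) gives $|Y(s)|\le C(J\nu)^j(\sum_{g\in I}b_{i_g})^j/(j!)^2$. For fixed $j$, (A3) and (2) give

$$\mathbb E\Big(\sum_{g\in I}b_{i_g}\Big)^{2j}\le(2j)!\,\mathbb E\prod_{g\in I}e^{b_{i_g}}\le(2j)!\,3^j\le12^j(j!)^2.$$

The second moment is thus at most $C\max_j\big((\sqrt{12}J\nu)^j/j!\big)^2\le Ce^{7J\nu}$. In this case $\nu\le25Jm_*$.

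*Case 2: $q>25J\nu$.* Let $\lambda=\min\{k,(q-1)/(2J)\}$ and $p=\lambda/k$. Select each group independently with probability $p$, with indicators $\beta_g$. Define

$$Y'(s)=\Big[\prod_g(1+\beta_g\partial_g/p)\Big]U(H_0)-U(H_0).$$

If at most $2\lambda$ groups are selected, probe $0$ and every state of each selected core element, one element at a time. This takes at most $q$ probes and determines $Y=Y'$. Otherwise set $Y=0$.

Given $\omega$ and $\mathcal C$, the mean of $Y'$ is $Q-U(H_0)$. By (1), (2) and (5), this mean has second moment at most $C$. For the variance, write

$$1+\beta_g\partial_g/p=(1+\partial_g)+(\beta_g/p-1)\partial_g.$$

The products $\prod_{g\in I}(\beta_g/p-1)$ are orthogonal and have second moments at most $p^{-|I|}$. By (4) and Bernstein's inequality, $1+\partial_g$ has norm at most $1+a_g^2/2$ on bounded functions with spectrum in the ball of radius $\nu$. Hence

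$$\operatorname{Var}(Y'(s)\mid\omega,\mathcal C)\le\frac{C}{\nu^2}\prod_g\big[(1+a_g^2/2)^2+a_g^2/p\big].$$

By (1) and (2), the product has mean at most $(1+20/(kp))^k\le e^{20/p}$. Since $1/p\le1+3J\nu^2/q$, the second moment bound follows.

If $\lambda=k$, then $Y=Y'$ always. Otherwise $\lambda\ge12\nu$, and Chernoff's bound shows that more than $2\lambda$ groups are selected with probability at most $e^{-\lambda/3}$. By Cauchy–Schwarz, the added bias is at most $Ce^{10k/\lambda-\lambda/6}\le Ce^{-\nu}\le C/\nu$. ∎

## III. Algorithm and Convergence Analysis

### A. Core Search and Channel Matching

Give $\mathbb R^{S\times J}$ the inner product $\langle x,y\rangle_S=S^{-1}\sum_{i,a}x_i(a)y_i(a)$. The squared diameter of $\mathcal X$ is then at most $2$. For a core configuration $s$, we minimize the convex function

$$\ell(x)=\tfrac12\|\mu(x)-\mu_{\mathcal C}(s)\|_{\mathcal H}^2.$$

Let $\bar s$ be the configuration equal to $s$ on the core and $0$ elsewhere. One block gives a stochastic gradient at $x$ as follows.

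- Probe $\bar s$.
- Draw a fresh transversal, give each of its elements $i$ a state drawn from $x_i$, and leave the others at $0$. Probe this configuration $\theta'$ and set $r=(S/k)(H(\theta')-H(\bar s))$.
- Repeat $q-2$ times independently: draw a uniform pair $(i,a)$, and probe $\bar s$ with element $i$ changed to state $a$. This reveals $d=X_i(a)-X_i(\bar s_i)$.

Let $\hat g$ be the average of the $q-2$ vectors $SJ\langle d,r\rangle e_{i,a}$, where $e_{i,a}$ is a coordinate vector. Put $\Lambda=16J^2(1+S/(q-2))$.

**Algorithm 1 (Core search and channel matching).**

1. Draw the core $\mathcal C$.
2. Apply Lemma 3 on $2k+1$ batches of $n=\lceil C\nu^2e^{Cm_*}\rceil$ blocks. Let $\hat f(s)$ be the median of the batch means of $Y(s)$.
3. Choose $\hat s\in\arg\max_s\hat f(s)$.
4. With $s=\hat s$, $\eta=1/(2\Lambda)$ and any $x_1\in\mathcal X$, run $x_{t+1}=\operatorname{proj}_{\mathcal X}(x_t-\eta\hat g_t)$ for $T=\lceil2\Lambda k\rceil$ fresh blocks.
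5. Draw $t$ uniformly from $\{1,\dots,T\}$. Return $\hat\theta$, with each $\hat\theta_i$ drawn independently from $(x_t)_i$.

### B. Convergence Analysis

**Lemma 4.** *Given $\mathcal C$ and $s$, Steps 4 and 5 return a configuration with*

$$\mathbb E\|\mu(\hat\theta)-\mu_{\mathcal C}(s)\|_{\mathcal H}^2\le2\operatorname{dist}_{\mathcal H}\big(\mu_{\mathcal C}(s),\mu(\mathcal X)\big)^2+12/k.$$

*Proof.* Given $\omega$, the vector $r$ has mean $\mu(x)-\mu_{\mathcal C}(s)$ and variance at most $4/k$. Thus $\mathbb E\|r\|^2\le2\ell(x)+4/k$.

The $(i,a)$ entry of $\mathbb E\hat g$ is $\langle X_i(a)-X_i(\bar s_i),\mu(x)-\mu_{\mathcal C}(s)\rangle_{\mathcal H}$. It differs from the corresponding entry of $\nabla\ell(x)$ by a number independent of $a$. This difference is orthogonal to all differences of points of $\mathcal X$. Since $\|d\|\le2b_i$, adding the squared mean and the variance gives

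$$\mathbb E\big[\|\hat g\|_S^2\mid\omega,r\big]\le\tfrac14\Lambda\,(\operatorname{avg}_ib_i^2)\,\|r\|^2.\tag{6}$$

Let $x^*$ minimize $\ell$ on $\mathcal X$. Convexity and nonexpansiveness of the projection yield

$$\mathbb E\|x_{t+1}-x^*\|_S^2\le\mathbb E\|x_t-x^*\|_S^2-2\eta\big(\mathbb E\ell(x_t)-\ell(x^*)\big)+\eta^2\mathbb E\|\hat g_t\|_S^2.\tag{7}$$

By (1) and (6), the last term is at most $\eta(\mathbb E\ell(x_t)+2/k)$. Summing over $t$ gives

$$\operatorname{avg}_t\mathbb E\ell(x_t)\le2\ell(x^*)+\frac2k+\frac2{\eta T}\le2\ell(x^*)+\frac4k.$$

The rounding in Step 5 is unbiased and adds at most $4/S\le4/k$ to the expected squared distance. ∎

**Theorem 5.** *Let Assumption 1 hold, let $q\ge3$, and let $\nu\le\sqrt S$ be a positive integer. Algorithm 1 has loss at most $CLB/\nu$, and the number of blocks it uses is at most*

$$C\,\frac{\nu^2S}{q}+C\nu^4\exp\Big(C\min\Big\{\nu,\frac{\nu^2}{q}\Big\}\Big).\tag{8}$$

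*Proof.* The number of blocks is $(2k+1)n+T$, which is bounded by (8).

Condition on $\mathcal C$ and let $\sigma_{\mathcal C}^2=\max_s\mathbb E[Y(s)^2\mid\mathcal C]$. A batch mean deviates from its expectation by more than $t\sigma_{\mathcal C}/\sqrt n$ with probability at most $t^{-2}$. The median does so with probability at most $(2/t)^{2k+1}$. Over all $J^k$ choices of $s$, the probability is at most $(2J/t)^{2k+1}$. Integrating in $t$ bounds the expected largest deviation by $3J\sigma_{\mathcal C}/\sqrt n$. Lemma 3 then gives

$$\mathbb E\max_s|\hat f(s)-f_{\mathcal C}(s)|\le C/\nu.\tag{9}$$

Put $\bar f=f-\mathbb EU(H_0)$. By (A1), $|\bar f(\theta)-f_{\mathcal C}(s)|\le\|\mu(\theta)-\mu_{\mathcal C}(s)\|_{\mathcal H}$ for all $\theta$ and $s$. For an optimal $\theta^*$,

$$\mathbb E\bar f(\hat\theta)\ge\mathbb Ef_{\mathcal C}(\hat s)-\frac C\nu\ge\mathbb Ef_{\mathcal C}(\theta^*|_{\mathcal C})-\frac C\nu\ge\bar f(\theta^*)-\frac C\nu.$$

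The first inequality uses Lemma 4 and the second bound of Lemma 1. The next uses (9), and the last uses the first bound of Lemma 1. ∎

**Remark 2.** Count real arithmetic and evaluations of derivatives of the known function $U$ as unit operations. Steps 2 and 3 then cost $e^{O(\nu^2)}$ operations, regardless of $S$. Each update in Step 4 touches at most $k+q$ simplices, so Steps 4 and 5 cost $O(\nu^4S)$ operations when $q\le S$.

## IV. Lower Bounds and the Case of Sumrate Maximization

For $M$ antennas, $K$ users, unit noise and power budget $\sum_j\|w_j\|^2\le P$, the weighted sumrate is

$$F(W,h)=\sum_{l=1}^K\alpha_l\Big[\ln\Big(1+\sum_j|h_l^{\mathsf H}w_j|^2\Big)-\ln\Big(1+\sum_{j\ne l}|h_l^{\mathsf H}w_j|^2\Big)\Big].$$

Since $t\mapsto\ln(1+t^2)$ is 1-Lipschitz, (A1) holds with $L=2\sqrt P\|\alpha\|$ and $D=2MK$. Theorem 5 therefore applies. We call $\Gamma=PB^2$ the *coherent SNR*.

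The *two-user sumrate* is the case $M=1$, $K=2$, $\alpha=(1,1)$. It satisfies

$$V(h)=\ln\big(1+P\max\{|h_1|^2,|h_2|^2\}\big).\tag{10}$$

Indeed, raising both gains to the larger gain $g$ can only increase the rates. With powers $p_1,p_2$ of sum $p\le P$, the sumrate is then $\ln\frac{(1+pg)^2}{(1+p_1g)(1+p_2g)}\le\ln(1+pg)$. Serving only the stronger user attains (10).

### A. What One Block Can Reveal

**Lemma 6.** *Let $k$ be even, let $x$ be uniform on $[-1,1]^k$, and let $0<\tau\le1/2$. Let $y$ consist of at most $k/2$ exact linear measurements of $x$, chosen by a deterministic adaptive rule. Then*

$$\operatorname{avg}_{v\in\{\pm1\}^k}\mathbb E\Big|\mathbb E\big[e^{\mathrm i\tau\langle v,x\rangle}\mid y\big]\Big|^2\le\chi:=2e^{-\tau^2k/8192}.$$

*Proof.* Extra measurements only increase the left side. After Gram–Schmidt orthogonalization, we may assume exactly $k/2$ orthonormal directions, so $\|y\|\le\sqrt k$. Let $x'$ be a conditionally independent copy of $x$ given $y$. The left side equals

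$$\mathbb E\prod_j\cos\big(\tau(x_j-x'_j)\big)\le\mathbb Ee^{-\tau^2\|x-x'\|^2/2},$$

because $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$.

Let $A(y)$ be the $(k/2)$-dimensional volume of the slice of the cube consistent with $y$. Apply Fubini's theorem one direction at a time. It shows that $y$ has density $2^{-k}A(y)$ and that, given $y$, the vector $x$ is uniform on the slice.

Let $\mathrm{vol}(r)\le(4\pi er^2/k)^{k/4}$ be the volume of a ball of radius $r$ in dimension $k/2$. Given $x$ and $y$, the probability that $\|x-x'\|\le r$ is at most $\mathrm{vol}(r)/A(y)$. Integrating over $y$,

$$\mathbb P\big(\|x-x'\|\le\sqrt k/64\big)\le2^{-k}\,\mathrm{vol}(\sqrt k)\,\mathrm{vol}(\sqrt k/64)\le(\pi e/64)^{k/2}\le e^{-k}.$$

Outside this event, $e^{-\tau^2\|x-x'\|^2/2}\le e^{-\tau^2k/8192}$. ∎

### B. The Minimax Rate

Let $\mathcal R(S,N,q)$ be the supremum, over $L$-Lipschitz $V$, of the best loss that a learner can guarantee over all channels satisfying (A2) and (A3).

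**Theorem 7.** *There is an absolute $c>0$ such that the following hold for $3\le q\le cS$ and $1\le\ln N\le cS$.*

*(i) For all $J\ge2$ and $D\ge1$,*

$$\mathcal R(S,N,q)\ge cLB\min\Big\{1,\sqrt{\frac S{Nq}}+\frac1{\sqrt{(q+\ln N)\ln N}}\Big\}.$$

*(ii) For the two-user sumrate with $1\le\Gamma\le cS$, every learner has, on some channel satisfying (A2) and (A3), loss at least*

$$c\min\Big\{1,\sqrt{\frac{\Gamma S}{Nq}}+\frac{\sqrt\Gamma}{\ln N\,\sqrt{q+\ln N+\Gamma}}\Big\}.$$

*Proof.* In (i), normalize $L=B=1$ and put $\Gamma=1$. In (ii), normalize $P=1$, so $B=\sqrt\Gamma$. Identify state $0$ with the reflection coefficient $-1$ and every other state with $+1$. Our channels depend on $\theta$ only through

$$t=\frac bS\sum_i\theta_i\xi_i,\qquad b=B/12,$$

where the $\xi_i$ are real random gains. In (i), $t$ is the first coordinate of $H$ and the others vanish. In (ii), $(h_1,h_2)$ will be $(2+t,0)$ or $(1+t,1-t)$. In all cases $b_i/B\le|\xi_i|/4$.

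We prove the two terms separately. Each bound is an average over a hidden sign vector $v$, so we may assume that the learner is deterministic.

*First term.* If $N>S^3$, this term is at most a constant times the second. So assume $N\le S^3$. Let

$$\xi\sim\mathcal N(\gamma v,I_S),\qquad v\in\{\pm1\}^S,\qquad\gamma=\tfrac14\min\{\Gamma^{-1/2},\sqrt{S/(Nq)}\}.$$

Then $t$ is Gaussian with mean $b\gamma\langle\theta,v\rangle/S\in[-1,1]$ and standard deviation $b/\sqrt S\le1/12$. Take $V=t$ in (i) and $(h_1,h_2)=(2+t,0)$ in (ii). In both cases $f$ increases with the mean of $t$ at slope at least $0.4$. For (ii), this holds because the derivative of $\ln(1+y^2)$ is 2-Lipschitz and is at least $0.6$ on $[1,3]$. The loss is therefore at least $0.8\,b\gamma$ times the expected fraction of indices with $\hat\theta_i\ne v_i$.

Orthonormalize the probes within each block. Given the past, a new unit direction $e$ yields an observation with law $\mathcal N(\gamma\langle e,v\rangle,1)$. Flipping $v_i$ contributes $2\gamma^2e_i^2$ to the Kullback–Leibler divergence. Averaged over $i$, the divergence of the whole transcript is at most $2\gamma^2Nq/S\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Assouad's argument, which pairs each $v$ with its $i$-th flip, shows that the expected fraction of errors is at least $3/8$.

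To enforce (A3), replace $\xi$ by $0$ whenever $\operatorname{avg}_ie^{|\xi_i|/4}>3$. The summands are independent, have means below $2.2$, and have bounded moments of every fixed order. By Rosenthal's inequality, this event has probability $O(S^{-10})$. The replacement changes $f$ by $O(bS^{-5})$ and the law of the transcript by $O(S^{-7})$ in total variation. Both changes are negligible, since $\gamma\ge S^{-3/2}/4$ and $S\ge3/c$.

*Second term.* Let $m=C_0\ln N$, for a large absolute constant $C_0$. Let $k$ be the least even integer with $k\ge\max\{2q,4m,\Gamma\}$, and put $\tau=\sqrt{m/k}\le1/2$. For small $c$ we have $k\le S$.

Form $k$ groups of $\lfloor S/k\rfloor$ elements. Give every element of group $j$ the gain $x_j\in[-1,1]$, and give the remaining elements gain zero. Then (A3) holds, and

$$t=\beta\langle u,x\rangle,\qquad\frac b{2k}\le\beta\le\frac bk,$$

where $u\in[-1,1]^k$ lists the group averages of $\theta$.

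Let $\mathbb P_0$ be uniform on the cube, and let $\rho=(\sin\tau/\tau)^k\le e^{-m/6}$. For $v\in\{\pm1\}^k$, define $\mathbb P_v$ by its density relative to $\mathbb P_0$:

$$w_v(x)=1+\tfrac12\big(\rho-\cos(\tau\langle v,x\rangle)\big)\in[\tfrac12,2].$$

The observations $y$ of one block have likelihood ratio $1+\zeta_v$, where $\zeta_v=\mathbb E_0[w_v-1\mid y]\ge-1/2$ has mean zero. Lemma 6 gives $\operatorname{avg}_v\mathbb E_0\zeta_v^2\le\chi$. Also, $-\ln(1+\zeta)\le-\zeta+\zeta^2$ for $\zeta\ge-1/2$. The history under $\mathbb P_0$ does not depend on $v$, so the chain rule bounds the average divergence of the transcripts by $N\chi$. Their average total variation distance is thus at most $\sqrt{N\chi}$.

Let $G(z)$ be the utility at $t=\beta z$ minus the utility at $t=0$. Both choices below satisfy $0\le G(z)\le\beta|z|$. Put $f_v(u)=\mathbb E_vG(\langle u,x\rangle)$, define $f_0$ likewise, and note that $0\le f_v\le2\beta\sqrt k$. Lemma 6 for the single measurement $\langle u,x\rangle$, together with Cauchy–Schwarz, gives

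$$\operatorname{avg}_v|f_v(u)-f_0(u)|\le\beta\sqrt{k\chi}\qquad\text{for each fixed }u.$$

Replace the learner's output under $\mathbb P_v$ by its output under $\mathbb P_0$, and then apply this bound. The average loss is at least

$$g-3\beta\sqrt{kN\chi},\qquad g:=f_v(v)-\max_uf_0(u),\tag{11}$$

where $g$ does not depend on $v$. Write $Z=\langle v,x\rangle$.

For (i), take the 1-Lipschitz utility $V=(\beta/\tau)(1-\cos(\tau t/\beta))$. Then

$$f_0(u)=\frac\beta\tau\Big(1-\prod_j\frac{\sin\tau u_j}{\tau u_j}\Big),$$

which is maximal at every vertex of the cube. Since $\mathbb E_0\cos2\tau Z\ge0$,

$$g=\frac\beta{2\tau}\operatorname{Var}_0(\cos\tau Z)\ge\frac\beta{2\tau}\Big(\frac12-\rho^2\Big)\ge\frac{\beta\sqrt k}{8\sqrt m}.$$

For (ii), take $(h_1,h_2)=(1+t,1-t)$. By (10), $G(z)=\ln(1+(1+\beta|z|)^2)-\ln2$. This function has a corner at zero, where the scheduled user changes. Appendix A shows that $g\ge c\beta\sqrt k/m$.

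Finally, $\sqrt{N\chi}=\sqrt2\exp(m/(2C_0)-m/16384)$. For large $C_0$, the subtracted term in (11) is at most $g/2$ in both cases. Substituting $\beta\ge b/(2k)$ and the values of $k$ and $m$ proves both claims. ∎

**Corollary 8.** *Let $S$ exceed an absolute constant, and let $3\le q\le S^{1/3}$ and $1\le\ln N\le S^{1/3}$. Up to factors depending only on $J$ and $D$,*

$$\mathcal R(S,N,q)\asymp LB\min\{1,\delta\},\qquad\delta=\sqrt{\frac S{Nq}}+\frac1{\sqrt{(q+\ln N)\ln N}}.$$

*Proof.* Theorem 7 gives the lower bound. For the upper bound, fix a small $c_1=c_1(J,D)$. By (1), every configuration has loss at most $4LB$, which settles the case $\delta\ge c_1$.

Otherwise take $\nu=\lfloor c_1/\delta\rfloor\le\sqrt S$ in Theorem 5. The first term of (8) is at most $Cc_1^2N$. For the second, we have $\min\{\nu,\nu^2/q\}\le2c_1\ln N$ and

$$\nu^6\le c_1^6\,\frac{Nq}S\,(2q\ln^2N)^2\le4c_1^6N\ln^4N.$$

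So the second term is at most $Cc_1^4(N\ln^4N)^{2/3}N^{2Cc_1}$. For small $c_1$, each term is at most $N/2$. ∎

**Remark 3.** With the three probes used by ZoSGA, the rate in this range is $\min\{1,\sqrt{S/N}+1/\ln N\}$. The loss follows the square-root law until $N$ is about $S\ln^2S$, and then decays logarithmically.

For the two-user sumrate at fixed $\Gamma\ge1$, three probes and a small loss $\varepsilon$ require $\exp(\Omega(\varepsilon^{-2/3}))$ blocks on large surfaces. More probes per block remove this obstacle. With $q$ of order $\varepsilon^{-2}$, Theorem 5 needs only $O(S+\varepsilon^{-4})$ blocks. Within the range of Theorem 7, that order of $q$ is necessary up to powers of $\ln N$.

## V. Noisy Estimates and Interacting Elements

Here $C_\varepsilon$ may depend on $J$, $D$, $\varepsilon/(LB)$ and the parameter $\sigma/B$ or $\varrho$ below, but not on $S$. The constants we obtain are not polynomial in $1/\varepsilon$.

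### A. Noisy Channel Estimates

Algorithm 1 resolves changes of size $B/S$ in the effective channel. When estimation noise hides such changes, the order in $S$ becomes quadratic.

**Theorem 9.** *Assume (A1), (A2), $S\ge2$, and $\mathbb E\|X_i(a)\|^4\le B^4$ for all $i,a$. Suppose each probe carries independent additive $\mathcal N(0,\sigma^2I_D)$ noise, with $\sigma>0$ known. For every $\varepsilon>0$, some learner has loss at most $\varepsilon$ using three probes per block and $C_\varepsilon S^2\ln^3S$ blocks.*

*Conversely, for the two-user sumrate with $P=1$ and $B=2$, any learner with $Nq\le\sigma^2S^2/16$ has loss at least $0.4$ on some such channel.*

The proof is in Appendix B.

### B. Multiple Reflections and Unbounded Fading

For $I\subseteq\{1,\dots,S\}$, let $\theta^I$ equal $\theta$ on $I$ and $0$ elsewhere. Every channel satisfies $H=\sum_I\Delta_I$, where

$$\Delta_I(\theta,\omega)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}H(\theta^{I'},\omega).$$

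**Theorem 10.** *Assume (A1), exact probes and $\mathbb E\|H(0,\omega)\|<\infty$. Suppose that, for a known $\varrho\in(0,1)$, all $\theta$ and all $I$ of size $j\ge1$,*

$$\big(\mathbb E\|\Delta_I(\theta,\omega)\|^4\big)^{1/4}\le B\varrho^{j-1}j!\,S^{-j}.\tag{12}$$

*For every $\varepsilon>0$, some learner has loss at most $\varepsilon$ using $C_\varepsilon$ probes per block and $C_\varepsilon S$ blocks. If (A2) is known to hold, three probes per block suffice.*

The proof is in Appendix C. The additive case covers the correlated Rician channels simulated in [1], with each control restricted to finitely many values.

For a nonadditive example, consider reflections of all orders:

$$H=H_d+\sum_{n\ge1}G_{\rm r}\Phi(A\Phi)^{n-1}G_{\rm t},\qquad\Phi=\operatorname{diag}(r_i(\theta_i)),\quad|r_i|\le1.$$

Suppose $|A_{ii'}|\le a/S$ with $0<a<1/3$. Suppose also that the norm of any column of $G_{\rm r}$ times the norm of any row of $G_{\rm t}$ is at most $b/S$ in $L^4$. Only paths visiting all of $I$ contribute to $\Delta_I$. There are at most $j!\binom njS^{n-j}$ such paths of length $n$, and each contributes at most $2^jba^{n-1}S^{-n}$. Summing gives (12) with $B=2b/(1-a)^2$ and $\varrho=2a/(1-a)$. This models weak reflections between surfaces. It does not cover strong coupling between neighboring elements.

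## VI. Conclusions

For additive channels with elements of size $B/S$ and a Lipschitz utility, three exact probes per block suffice to learn a globally near-optimal discrete IRS configuration. The number of blocks is linear in $S$, and we found the minimax rate for $q$ and $\ln N$ up to $S^{1/3}$. The rate separates the cost of configuring $S$ elements from the cost of observing each fading state only a few times.

Three questions remain: the factor $\sqrt{\ln N}$ between our bounds for the sumrate, the dependence on $\varepsilon$ under noise, and the effect of strong mutual coupling. The core search is exponential in $\varepsilon^{-2}$, and we make no claim about its empirical performance.

## Appendices

### A. The Gain at the Corner of the Sumrate

We prove $g\ge c\beta\sqrt k/m$ for Theorem 7(ii). Write $G(z)=\psi(|z|)$, where $\psi(z)=\ln(1+(1+\beta z)^2)-\ln2$. On $[0,\infty)$ the function $\psi$ is increasing, with $\psi(0)=0$, $\psi'(0)=\beta$ and $|\psi^{(j)}|\le C\beta^j$ for $1\le j\le3$. Also $\beta\le k^{-1/2}$, since $k\ge\Gamma$.

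A sum $Y$ of independent centered uniform variables is symmetric and unimodal. So $\mathbb P(|Y+t|\le a)$ is nonincreasing in $|t|$. It follows that $f_0(u)$ is nondecreasing in each $|u_j|$, and hence $\max_uf_0(u)=f_0(v)$.

Let $p$ be the density of $Z$ under $\mathbb P_0$, and let $\varphi=\psi p$. Since $\rho G\ge0$, three integrations by parts give

$$g\ge-\int_0^\infty\varphi(z)\cos\tau z\,dz=\frac{\beta p(0)}{\tau^2}-\frac1{\tau^3}\int_0^\infty\varphi'''(z)\sin\tau z\,dz.$$

Unimodality and Chebyshev's inequality give $p(0)\ge c/\sqrt k$.

Split the $k$ summands of $Z$ into three nearly equal sets, so that $p=p_1*p_2*p_3$. Each $p_l$ is symmetric and log-concave, and a log-concave density is bounded by the inverse of its standard deviation. Thus $\|p_l'\|_1=2p_l(0)\le C/\sqrt k$. Moreover, $\int|z||p_l'|=1$. Placing at most one derivative on each factor yields

$$\|p'\|_1\le C/\sqrt k,\qquad\|p''\|_1\le C/k,\qquad\int|z||p'''|\le C/k.$$

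The product rule and $\psi(z)\le\beta z$ now give $\|\varphi'''\|_1\le C(\beta^3+\beta^2/\sqrt k+\beta/k)\le C\beta/k$. Since $\tau^2=m/k$,

$$g\ge\frac{\beta\sqrt k}{m}\Big(c-\frac C{\sqrt m}\Big).$$

Taking $C_0$ large completes the proof. ∎

### B. Proof of Theorem 9

*Lower bound.* Take the deterministic channel $(h_1,h_2)=(2+\langle\theta,v\rangle/S,\,0)$ with $\theta,v\in\{\pm1\}^S$. Flipping $v_i$ contributes divergence $2/(\sigma S)^2$ per probe, hence at most $1/8$ in total. As in Theorem 7, the expected fraction of wrong signs is at least $3/8$. The utility has slope at least $0.6$, so the loss is at least $0.6\cdot2\cdot3/8>0.4$.

*Upper bound.* We use a noisy power iteration, in the spirit of [18], to find a subspace of bounded dimension that nearly determines the channel. Normalize $L=B=1$. Let $\delta\le1$ be a small multiple of $\varepsilon$, and put $\lambda=\delta^2$. Define an operator on $\mathbb R^{S\times J}$ by

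$$(Ru)_i(a)=\langle X_i(a),\mu(u)\rangle_{\mathcal H}.$$

It is positive semidefinite, with $\langle u,Ru\rangle_S=\|\mu(u)\|_{\mathcal H}^2$, $\operatorname{tr}R\le J$ and $\|Ru\|_\infty\le\sqrt J\|u\|_S$.

*Step 1: applying $R$.* For $\|u\|_\infty\le1$, draw a configuration in which element $i$ independently takes each state $a\ne0$ with probability $1/J+u_i(a)/J^2$. Let $y(u)$ be $J^2$ times its noisy probe. With a uniform sign array $z$ and independent draws for the three probes, form

$$S\,\langle y(u)-y(0),\,y(z)-y(0)\rangle\,z.$$

Given $z$, the inner product has mean $\langle\mu(u),\mu(z)\rangle_{\mathcal H}$ plus a constant independent of $z$. Its conditional second moment is at most $C_\varepsilon$. So this vector has mean $Ru$. The error $e$ of an average over $n$ blocks satisfies

$$\mathbb E\|e\|_\infty^2\le\frac{C_\varepsilon S^2\ln S}n,\qquad\mathbb E\langle e,\phi\rangle_S^2\le\frac{C_\varepsilon S}n\tag{13}$$

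for every fixed unit vector $\phi$. The first bound follows from symmetrization and the sub-Gaussian maximal inequality. The second uses $\mathbb E\langle z,\phi\rangle_S^2=1/S$. By rescaling, (13) holds for all $\|u\|_\infty\le C_\varepsilon$.

*Step 2: finding the subspace.* Maintain an orthonormal list, initially empty, and let $\Pi$ project onto its orthogonal complement. A round starts at $u_0=\Pi z_0$, where $z_0$ has independent uniform entries in $[-1,1]$. It iterates

$$u_{t+1}=(3/\lambda)\,\Pi(Ru_t+e_t)$$

using Step 1. At the first $t$ with $\|u_{t+1}\|_S>\sqrt J$, append $v=u_t/\|u_t\|_S$ to the list and start a new round. Terminate when a round lasts $C_\varepsilon\ln S$ steps without stopping, or after $\lfloor36J^2/\lambda^2\rfloor+1$ rounds.

Let $\phi$ be a top unit eigenvector of $\Pi R\Pi$ in the current round. For a constant $\eta\le\lambda/6$, call the run *good* if

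$$\|e_t\|_\infty\le\eta,\qquad|\langle e_t,\phi\rangle_S|\le\frac\eta{\sqrt S},\qquad|\langle z_0,\phi\rangle_S|\ge\frac{3\eta}{\lambda\sqrt S}\tag{14}$$

in all steps and rounds.

In a good run, stopping implies $\|Ru_t\|_S\ge\lambda\sqrt J/6$, and hence $\|Rv\|_S\ge\lambda/6$. Since $\sum_v\|Rv\|_S^2\le J^2$, at most $36J^2/\lambda^2$ vectors are appended. If $\|\Pi R\Pi\|\ge\lambda$, then (14) makes $|\langle u_t,\phi\rangle_S|$ at least double in every step, so the round stops within $C_\varepsilon\ln S$ steps. A good run therefore terminates with $\|\Pi R\Pi\|<\lambda$.

Until (14) first fails, all iterates and appended vectors have supremum norm at most $C_\varepsilon$. This follows by induction over the boundedly many rounds. We use $\|Ru_t\|_\infty\le J$, the bound $\|u_t\|_S\ge\lambda/(6\sqrt J)$ at a stopping time, and

$$\|\Pi w\|_\infty\le\|w\|_\infty+\|w\|_S\sum_v\|v\|_\infty.$$

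The variable $\langle z_0,\phi\rangle_S$ is log-concave with variance $1/(3S)$. So the last condition of (14) fails with probability at most $11\eta/\lambda$ per round. Choose $\eta$ small, and then take $n=C_\varepsilon S^2\ln^2S$. By (13), Markov's inequality and a union bound, the run is good with probability at least $1-\delta$. It uses $C_\varepsilon S^2\ln^3S$ blocks.

*Step 3: testing a short list.* After a good run, all $x,x'\in\mathcal X$ satisfy

$$\|\mu(x)-\mu(x')\|_{\mathcal H}\le\sqrt J\,\|(I-\Pi)(x-x')\|_S+\sqrt2\,\delta.$$

The set $(I-\Pi)\mathcal X$ lies in a unit ball of bounded dimension. Choose $C_\varepsilon$ points of $\mathcal X$ whose projections form a $\delta$-net of it. Round each at random, with expected error at most $S^{-1/2}$ in $\mathcal H$. If $S<\delta^{-2}$, list all configurations instead. A bad run costs at most $2$, so the best listed configuration has expected loss at most $C\delta$.

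Take $U$ as in Section II-C, with $|U-V|\le\delta$. Multiplying the compactly supported Fourier transform of its kernel by $e^{\sigma^2\|\xi\|^2/2}$ gives another Schwartz kernel. Its convolution $\tilde U$ with $V$ is $C_\varepsilon$-Lipschitz and satisfies $\mathbb E\tilde U(h+\zeta)=U(h)$ for $\zeta\sim\mathcal N(0,\sigma^2I_D)$.

Apply $\tilde U$ to noisy probes of $\theta$ and of $0$, and subtract. This estimates $f(\theta)-f(0)$ with bias at most $2\delta$ and variance at most $C_\varepsilon$. A further $C_\varepsilon$ blocks thus select a listed configuration with expected loss at most $C\delta\le\varepsilon$. ∎

### C. Proof of Theorem 10

Normalize $L=B=1$. Choose $p\ge1$ with $\varrho^p/(1-\varrho)\le\varepsilon/4$. By (12), dropping the terms with $|I|>p$ changes $f$ by at most $\varepsilon/4$. If (A2) is known to hold, take $p=1$.

For element–state pairs $\pi_l=(i_l,a_l)$ with distinct elements, let $K_j(\pi_1,\dots,\pi_j)=S^j\Delta_I/j!$, where $I=\{i_1,\dots,i_j\}$ and $\Delta_I$ is evaluated at these states. Set $K_j=0$ when an element repeats. The kernel is symmetric and has $L^4$ norm at most $1$. The order-$j$ part of $H(\theta)$ is the average of $K_j((i_1,\theta_{i_1}),\dots,(i_j,\theta_{i_j}))$ over all index tuples.

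In each block, let the learner draw $j$ uniformly from $\{1,\dots,p\}$ and draw $\pi_2,\dots,\pi_j$ uniformly. Treat these as part of the state of nature, and define an auxiliary additive channel by

$$\tilde X_i(a)=K_j\big((i,a),\pi_2,\dots,\pi_j\big).$$

Each value of $\tilde X_i(a)$ costs at most $2^p$ probes. Let $\tilde\mu$ be the corresponding map $\mu$.

In the order-$j$ average, replace $\theta$ by $\theta'$ one argument at a time. For any fixed states of the elements, the law of the other $j-1$ pairs has density at most $J^{j-1}$ relative to the uniform law. By symmetry of $K_j$, summing over arguments and over $j$ gives

$$|f(\theta)-f(\theta')|\le\varepsilon/2+p^2J^{p-1}\|\tilde\mu(\theta)-\tilde\mu(\theta')\|_{\mathcal H}.\tag{15}$$

Fix a large square $k=C_\varepsilon$. If $S<k$, list all configurations. Otherwise pad the auxiliary channel as in Section II-C and draw a core. For *every* $s\in\Sigma^k$, run Steps 4 and 5 of Algorithm 1 on the auxiliary channel with $q=3$, $\eta=1/(Sk)$ and $T=Sk^2$. Each auxiliary probe has at most $k+1$ nonzero states, so it costs at most $(k+1)2^p$ real probes. Under (A2), the real probes can be used directly.

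The fourth-moment bound, (6) and Cauchy–Schwarz give $\mathbb E\|\hat g_t\|_S^2\le CS$. Summing (7) then yields $\operatorname{avg}_t\mathbb E\ell(x_t)\le\ell(x^*)+C/k$. The first bound of Lemma 1 and the rounding bound use only second moments. Hence the output $\hat\theta_s$ for $s=\theta^*|_{\mathcal C}$ satisfies

$$\mathbb E\|\tilde\mu(\hat\theta_s)-\tilde\mu(\theta^*)\|_{\mathcal H}\le C/\sqrt k.$$

For large $k$, (15) shows that the best of the $J^k$ outputs has expected loss at most $3\varepsilon/4$.

Finally, $V(H(\theta))-V(H(0))$ is observable with two probes and has second moment at most $(1-\varrho)^{-2}$. Testing each listed configuration on $C_\varepsilon$ blocks and keeping the best adds at most $\varepsilon/4$ to the loss. The total number of blocks is at most $C_\varepsilon S$. ∎

## References

[1] H. Hashmi, S. Pougkakiotis and D. Kalogerias, "Model-free learning of two-stage beamformers for passive IRS-aided network design," arXiv:2304.11464.

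[2] M.-M. Zhao, Q. Wu, M.-J. Zhao and R. Zhang, "Intelligent reflecting surface enhanced wireless networks: Two-timescale beamforming optimization," *IEEE Trans. Wireless Commun.*, 2021.

[3] S. Pougkakiotis, H. Hashmi and D. Kalogerias, "Data-driven learning of two-stage beamformers in passive IRS-assisted systems with inexact oracles," arXiv:2410.24154.

[4] H. Hashmi, S. Pougkakiotis and D. Kalogerias, "Data-driven two-stage IRS-aided sumrate maximization with inexact precoding," arXiv:2509.16776.

[5] S. Ren, K. Shen, Y. Zhang, X. Li, X. Chen and Z.-Q. Luo, "Configuring intelligent reflecting surface with performance guarantees: Blind beamforming," arXiv:2112.02285.

[6] W. Lai, W. Wang, F. Xu, X. Li, S. Niu and K. Shen, "Adaptive blind beamforming for intelligent surface," arXiv:2305.18998.

[7] W. Lai, M. Li and K. Shen, "Blind beamforming for intelligent reflecting surfaces: A gradient bandit approach," arXiv:2610.06565.

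[8] E. Hazan and T. Koren, "Linear regression with limited observation," *ICML*, 2012.

[9] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

[10] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[11] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

[12] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.

[13] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, 2011.

[14] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *NIPS*, 2010.

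[15] I. Diakonikolas, D. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[16] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," *STOC*, 2021.

[17] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[18] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NIPS*, 2014.
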